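\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\AGL}{\mathrm{AGL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\bits}{\{0,1\}}

\begin{document}

\begin{frontmatter}

\title{No Quantum Error-Detecting Code Has a Transversal Toffoli Gate: Finite Division, a Logarithmic Head-Count Law, and the Affine Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Transversal gates cannot be universal for quantum computation, and Newman and Shi asked whether they can be universal for classical reversible computation. They excluded a transversal Toffoli gate for qubit codes outside one non-additive family, which they left open. We answer the question in the negative for all error-detecting codes with finite-dimensional sites. First, adapting Jia's finite-division argument for state-space models, we show that any finite group implemented by product channels is covered by a finite group of product unitaries, with nilpotent kernel. Second, we show that when the group is a power of $A_8$, an irreducible $D$-dimensional representation of the cover detects at most $4\log_2 D$ factors. Third, we deduce that if any non-affine reversible gate is transversal, then a single site holds a perfect copy of the logical bit. A reversible gate is therefore transversal on some error-detecting code if and only if it is affine. The obstruction persists with gauge subsystems, arbitrary relative phases, entangled catalysts, dissipative local operations, and approximate error correction. Finally, when $r$ logical qubits are encoded jointly, we prove that $\Theta(2^r)$ physical qubits are necessary and sufficient to make all Toffoli gates among them transversal.
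\end{abstract}

\begin{keyword}
Transversal gates \sep Toffoli gate \sep Eastin--Knill theorem \sep Non-additive codes \sep Finite division \sep Finite linear groups
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A gate on several blocks of an $n$-site quantum code is transversal if it factors as
\begin{equation}
U=U_1\otimes\cdots\otimes U_n,
\end{equation}
where $U_l$ touches only site $l$ of each block. Such gates do not spread errors inside a block. Eastin and Knill~\cite{ek} proved that they generate a finite logical group on every error-detecting code, and they asked about the size and computational power of the groups that occur.

Finiteness does not exclude the Toffoli gate
\begin{equation}
(x,y,z)\longmapsto(x,\,y,\,z\oplus xy),
\end{equation}
which generates a finite group on any number of blocks and is universal for classical reversible computation. Because classical arithmetic dominates the cost of algorithms such as factoring, Newman and Shi~\cite{ns} asked whether some code implements this gate transversally. They ruled it out for codes on qubit sites, except for a family of non-additive codes that their method does not reach.

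We settle the question with an idea from sequence modeling. Jia~\cite{jia} asks which finite groups can be tracked by $m$ independent rotating and contracting heads. That work removes the contraction, passes to a compact Lie group, and takes a finite subgroup meeting every component. The tracked group then \emph{divides} $\SO(3)^m$, meaning that it is a quotient of a finite subgroup. For the perfect target $A_5^r$ this forces $r\le m$. The sites of a code also evolve independently under transversal gates, so we treat them as heads. Our contributions are:
\begin{enumerate}[leftmargin=2em]
\item \textbf{Finite Division for Product Channels (Theorem~\ref{thm:division})}: An implementation of a finite group by product channels can be replaced by one that factors through a finite group of product unitaries, with nilpotent kernel and no increase in site dimension.
\item \textbf{Logarithmic Head-Count Law (Theorem~\ref{thm:heads})}: For the target $A_8^J$, each irreducible constituent of a $D$-dimensional site responds to at most $4\log_2D$ factors. This limits what poorly informed sites can do to the encoded state.
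\item \textbf{Affine Dichotomy (Theorem~\ref{thm:main})}: A transversal non-affine gate forces some site to hold a perfect copy of the logical bit. In particular, no error-detecting code has a transversal Toffoli or Fredkin gate.
\item \textbf{Optimal Overhead of Joint Encodings (Theorem~\ref{thm:overhead})}: The smallest error-detecting code on $r$ logical qubits with all Toffoli gates transversal has $\Theta(2^r)$ physical qubits.
\end{enumerate}

The mechanism is as follows. Toffoli gates on $r+5$ blocks generate $2^r$ commuting copies of $A_8$, one for each value of an $r$-bit address. Each site has dimension $2^{O(r)}$, so it responds to only $O(r)$ copies at a time. The copy selected by the stored address must change the state, so some site can narrow the address down to $O(r)$ candidates with probability bounded away from zero. As $r\to\infty$, this is possible only if that site can read each address bit without error.

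Section~\ref{sec:related} covers earlier work and Section~\ref{sec:model} defines the model. Section~\ref{sec:theory} states the results, which are proved in \ref{app:division}--\ref{app:overhead}. Section~\ref{sec:examples} examines sharpness, and Sections~\ref{sec:discussion}--\ref{sec:conclusion} give limitations and conclusions.

\section{Related Work}
\label{sec:related}

\subsection{Transversal Gates on Stabilizer and Non-Additive Codes}
Transversal gates on stabilizer codes lie in a finite level of the Clifford hierarchy~\cite{jky}, and further restrictions hold for blocks with several logical qubits~\cite{cg}. Non-additive codes can have transversal gates outside the hierarchy~\cite{kt}, so those arguments do not extend to them. Recent work studies their diagonal gates and logical rotation angles~\cite{hzhz,angle}. Every finite group acts transversally on some exact code~\cite{hnps}, whereas continuous symmetries force a trade-off between accuracy and dimension~\cite{faist}. Theorem~\ref{thm:overhead} is a dimension bound of that kind for a finite group.

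\subsection{Classical Computation on Encoded Data}
The closest result is that of Newman and Shi~\cite{ns}. They turn a qubit code with a transversal Toffoli gate into a homomorphic encryption scheme that violates Nayak's bound. Their exception consists of the non-additive \emph{maximally redundant} codes: distance-$d$ codes whose logical basis states are $d$-fold products of states from distance-one subcodes. They expected, but could not prove, that these also have no transversal Toffoli gate. We remove the exception and the restriction to qubit sites, by a different method.

Related gates do exist. Triorthogonal codes have a transversal CCZ gate~\cite{pr}, and Li and Yeh~\cite{ly} construct a transversal AND gate. Classically, Barkol, Ishai and Weinreb~\cite{biw} bound the number of shared secrets that can be multiplied without communication. Dolev et al.~\cite{dggk} run finite automata on secret-shared states. The upper bound in Theorem~\ref{thm:overhead} is a quantum version of the unary sharing used in that line of work.

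\subsection{Finite Division and Finite Linear Groups}
The compact Lie group of code-preserving product unitaries was introduced in~\cite{ek}. From~\cite{jia} we take the passage to a finite supplement, the use of a minimal cover, and the strategy of counting the factors of a perfect target. That paper treats scalar contractions by o-minimality and counts factors by Klein's classification. Here the contractions are arbitrary channels and the dimension is unbounded, so we use an idempotent for the first step and Clifford theory for the second. Our reduction to primitive groups is standard. Compare Feit and Tits~\cite{ft} on minimal covers, and~\cite{bcp,gprv} on the order and composition length of primitive groups. We prove the bound that we need directly, without the classification of finite simple groups.

\section{Bit Encodings and Transversal Channels}
\label{sec:model}

\subsection{Transversal Permutations}
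Hilbert spaces are finite-dimensional, logarithms have base $2$, and a channel is a completely positive trace-preserving map. We write $\delta(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ and $\Ad u(Y)=uYu^\dagger$. For a state $\rho$ on $V=V_1\otimes\cdots\otimes V_n$, its marginal on a set $R$ of sites is $\rho^R$, and its marginal on site $l$ is $\rho^l$.

Let $(L_x)_{x\in X}$ be a finite family of nonzero subspaces of $V$. A channel \emph{implements} a permutation $g$ of $X$ if, for every $x$, it maps states supported on $L_x$ to states supported on $L_{gx}$. Equivalently, each Kraus operator maps $L_x$ into $L_{gx}$. We call $g$ \emph{transversal} if it is implemented by a product $\Phi_1\otimes\cdots\otimes\Phi_n$ of channels on the sites. Transversal permutations form a group. Nothing is required of phases or of coherence between labels, so every transversal implementation in the usual unitary sense qualifies.

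\subsection{Bit Encodings, Catalysts, and Copy Sites}
\label{sec:encodings}
A \emph{bit encoding} is a pair of orthogonal nonzero subspaces $C_0,C_1\subseteq H_1\otimes\cdots\otimes H_n$. For $x\in\bits^k$, put $C_x=C_{x_1}\otimes\cdots\otimes C_{x_k}$. A \emph{gate} is a permutation of $\bits^k$, and it is \emph{affine} if it is affine over $\FF_2$. A gate is \emph{transversal for the encoding} if there is a nonzero subspace $B\subseteq B_1\otimes\cdots\otimes B_n$, the catalyst, such that the gate is transversal for
\begin{equation}
L_x=C_x\otimes B,\qquad V_l=H_l^{\otimes k}\otimes B_l .
\end{equation}
The usual setting has $\dim B_l=1$ for all $l$. Gates over larger alphabets are treated in the same way.

By the Kraus criterion, a transversal gate can be applied to any chosen blocks of a larger register. Swaps of blocks are product unitaries, and restored ancilla blocks can be absorbed into $B$. Hence any gate computed from a transversal gate and swaps, using ancillas that start and end in fixed values, is transversal.

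Let $\tau_b$ be the maximally mixed state on $C_b$. Site $l$ is a \emph{copy site} if $\tau_0^l$ and $\tau_1^l$ have orthogonal supports. A measurement at such a site reads $b$ without error from any state on $C_b$.

\subsection{Error-Detecting Codes}
A code is a subspace $\mathcal L\otimes\mathcal M\subseteq H_1\otimes\cdots\otimes H_n$ with logical factor $\mathcal L$ and gauge factor $\mathcal M$. Ordinary subspace codes have $\dim\mathcal M=1$. The code is \emph{error-detecting} if the compression of every single-site operator to it has the form $I_{\mathcal L}\otimes O$. This includes every code of distance at least two. By linearity, several blocks of an error-detecting code form an error-detecting code whose site $l$ consists of site $l$ of every block.

\section{Theoretical Foundations: Division, Head Counts, and the Affine Dichotomy}
\label{sec:theory}

\subsection{Topological and Circuit Foundations}

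We use the following published results.

\begin{proposition}[Compact Semigroups, Fixed Points, and Finite Supplements]
\label{prop:top}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item A nonempty compact Hausdorff topological semigroup $S$ contains an idempotent $e$ such that $eSe$ is a group with identity $e$~\cite{numakura}.
\item For every channel on $\End(V)$ there are an orthogonal decomposition $V=V'\oplus\bigoplus_a(W_a\otimes M_a)$ and states $\kappa_a$ on $M_a$ such that its fixed points are exactly the operators $0\oplus\bigoplus_aY_a\otimes\kappa_a$ with $Y_a\in\End(W_a)$~\cite{bnpv}.
\item A compact Lie group has a finite subgroup that meets every connected component~\cite{bs,hm}.
\end{enumerate}
\end{proposition}

\begin{proposition}[Reversible Circuits]
\label{prop:circuits}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For $m\ge4$, the NOT, CNOT and Toffoli gates on $m$ wires generate all even permutations of $\bits^m$~\cite{spmh}.
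\item Every non-affine gate computes every gate that preserves Hamming weight, using swaps and ancilla bits that start and end in fixed values~\cite{ags}.
\end{enumerate}
\end{proposition}

Proposition~\ref{prop:circuits}(b) is used only to pass from the Toffoli gate to other non-affine gates.

\subsection{Theorem 1: Finite Division for Product Channels}

\begin{theorem}[Finite Unitary Cover and Division; Proof in \ref{app:division}]
\label{thm:division}
Let a finite group $G$ act on $X$ by permutations that are transversal for $(L_x)_{x\in X}$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \textbf{Finite Unitary Cover}: There are a finite group $F$ and a surjective homomorphism $\pi:F\to G$ with nilpotent kernel, together with unitary representations $u_l$ of $F$ on spaces $W_l$ with $\dim W_l\le\dim V_l$, and channels $\Gamma_l:\End(V_l)\to\End(W_l)$ and $\Lambda_l:\End(W_l)\to\End(V_l)$, such that
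\begin{equation}
\label{eq:psi}
\Psi_f:=\bigotimes_{l=1}^n\Lambda_l\circ\Ad u_l(f)\circ\Gamma_l
\end{equation}
implements $\pi(f)$ for every $f\in F$.
\item \textbf{Division}: If the action is faithful and the $L_x$ are pairwise orthogonal, then $G$ divides $\prod_l\mathrm{PU}(W_l)$. In particular, if every site is a qubit, then $G$ divides $\SO(3)^n$.
\end{enumerate}
\end{theorem}

\subsection{Theorem 2: Logarithmic Head-Count Law}

For a finite nonempty set $J$, let $A_8^J$ act on $J\times\bits^3$, with the $j$th factor acting by even permutations of $\{j\}\times\bits^3$ and fixing all other points.

\begin{theorem}[Head Count and Address Inequality; Proof in \ref{app:heads}]
\label{thm:heads}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \textbf{Head Count}: Let $F$ be a finite group with a nilpotent normal subgroup $K$. Let $(E_j)_{j\in J}$ be perfect normal subgroups of $F$ with $E_jK/K\cong A_8$ and $[E_i,E_j]\le K$ for $i\ne j$. In an irreducible complex representation of $F$ of dimension $D$, at most $4\log D$ of the $E_j$ act nontrivially.
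\item \textbf{Address Inequality}: Suppose that every element of $A_8^J$ is transversal for $(L_x)_{x\in J\times\bits^3}$. Let $\rho_j$ be a state supported on $L_{(j,000)}$, and let $R$ be a set of sites. For $l\in R$, let $\Omega_l$ be an operator with $\rho_j^l\le\Omega_l$ for all $j$. Then, for some $j$, there are states $\sigma$ on $L_{(j,000)}$ and $\tilde\sigma$ on $L_{(j,001)}$ with
\begin{equation}
\label{eq:address}
\delta(\sigma^R,\tilde\sigma^R)^2\le\frac{16}{|J|}\sum_{l\in R}(\tr\Omega_l)\log\dim V_l .
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Theorem 3: Copy-Site Rigidity and the Affine Dichotomy}

\begin{theorem}[No Transversal Classical Universality; Proof in \ref{app:main}]
\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \textbf{Copy-Site Rigidity}: Suppose that a non-affine gate is transversal for a bit encoding $(C_0,C_1)$, and let $T$ be the set of copy sites. Then $T\ne\varnothing$. Moreover, there are states $\omega_0$ on $C_0$ and $\omega_1$ on $C_1$ with the same marginal on the complement of $T$.
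\item \textbf{Erasure Structure}: Suppose in addition that $\dim C_0=\dim C_1=1$. In the code $C_0\oplus C_1$, logical $Z$ can be applied at any one site of $T$, and erasing such a site completely dephases the logical qubit. Erasure of a set of sites is correctable if and only if that set is disjoint from $T$.
\item \textbf{All Error-Detecting Codes}: Let $\mathcal L\otimes\mathcal M$ be an error-detecting code, and let $D_0,D_1\subseteq\mathcal L$ be orthogonal nonzero subspaces. No non-affine gate is transversal for $(D_0\otimes\mathcal M,\,D_1\otimes\mathcal M)$. In particular, the Toffoli and Fredkin gates are not transversal on a logical qubit in any basis. For $m\ge2$, neither is the gate $(x,y,z)\mapsto(x,y,z+xy)$ on a logical qudit with basis $\ZZ_m$.
\item \textbf{Dichotomy}: A gate is transversal on the logical qubit of some error-detecting code if and only if it is affine.
\end{enumerate}
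\end{theorem}

The code in Part~(c) may itself consist of several blocks. A further layer of encoding inside the logical space therefore does not avoid the obstruction.

\subsection{Theorem 4: Optimal Overhead of Joint Encodings}

\begin{theorem}[Matching Exponential Bounds; Proof in \ref{app:overhead}]
\label{thm:overhead}
Let $r\ge6$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \textbf{Lower Bound}: Let $(L_x)_{x\in\bits^r}$ be pairwise orthogonal subspaces of $V=V_1\otimes\cdots\otimes V_n$ that support states $\rho_x$ whose single-site marginals do not depend on $x$. If every Toffoli gate on three of the $r$ bits is transversal, then
\begin{equation}
\log\dim V\ge2^{\,r-9}.
\end{equation}
The hypothesis on the marginals holds for the logical basis of every error-detecting code with $r$ logical qubits.
\item \textbf{Upper Bound}: There is an error-detecting code with $r$ logical qubits, four sites, and $\log\dim V=2^{\,r+2}$, on which every permutation of the logical basis is implemented by a product unitary.
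\end{enumerate}
\end{theorem}

\section{Comparison and Sharpness Across Code Families}
\label{sec:examples}

Table~\ref{tab:compare} compares the scope of these results with that of~\cite{ns}.

\begin{table}[htbp]
\centering
\caption{Status of the transversal Toffoli gate.}
\label{tab:compare}
\small
\begin{tabularx}{\textwidth}{@{}Xll@{}}
\toprule
\textbf{Setting} & \textbf{Newman--Shi} & \textbf{This paper}\\
\midrule
Qubit stabilizer codes, and qubit codes that are not maximally redundant & Excluded & Excluded, Theorem~\ref{thm:main}(c)\\
Non-additive maximally redundant qubit codes & Left open & Excluded, Theorem~\ref{thm:main}(c)\\
Arbitrary finite site dimensions & Not treated & Excluded, Theorem~\ref{thm:main}(c)\\
Product channels with an entangled catalyst & Not treated & Excluded, Theorem~\ref{thm:main}(c)\\
Approximate erasure correction, exact gate & Not treated & Complete dephasing, Theorem~\ref{thm:main}(b)\\
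Joint encoding of $r$ logical qubits & Not treated & $\Theta(2^r)$ qubits, Theorem~\ref{thm:overhead}\\
\bottomrule
\end{tabularx}
\end{table}

Three examples mark the boundaries of the theorems.
\begin{enumerate}[leftmargin=2em]
\item \textbf{Repetition Codes}: For any nonempty set $T$, store $|b\rangle$ at each site of $T$ and $|0\rangle$ elsewhere. The Toffoli gate is transversal, so every nonempty set occurs in Theorem~\ref{thm:main}(a).
\item \textbf{The $[[15,1,3]]$ Code}: NOT, CNOT and CCZ are transversal on this code~\cite{pr}, so $15r$ qubits support all such gates on $r$ logical qubits. Replacing CCZ by Toffoli makes the cost exponential. Reading the third block in the Hadamard basis turns CCZ into a Toffoli gate between two different encodings. It is therefore essential that the controls and the target use the same encoding.
\item \textbf{Tensor Powers}: The group $A_8^M$ has a faithful irreducible representation of dimension $7^M$, so the order $\log D$ in Theorem~\ref{thm:heads}(a) is optimal.
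\end{enumerate}

\section{Discussion, Scope, and Limitations}
\label{sec:discussion}

\begin{enumerate}[leftmargin=2em]
\item \textbf{Source of the Obstruction}: By Theorem~\ref{thm:overhead}(b), the group generated by Toffoli gates on any fixed number of bits is transversal on some code. The obstruction comes from growth rates. A register of identical blocks has linearly many physical qubits, while its Toffoli group contains exponentially many commuting simple factors.
\item \textbf{Scope and Limitations}: The gates must act exactly on the labels, and we give no quantitative bound for approximate gates. Sites are finite-dimensional and all gates respect one partition into sites. Coordinate permutations, communication between sites, and consumed entangled resources are outside the model. Theorem~\ref{thm:main}(b) determines the correctable erasures but does not classify the encodings up to local isometry. The constants are not optimized.
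\end{enumerate}

\section{Conclusion}
\label{sec:conclusion}

Finite division turns transversality into a question about finite linear groups, where each site can serve only logarithmically many simple factors at once. It follows that the classical reversible gates available transversally on error-detecting codes are exactly the affine ones, which answers the question of Newman and Shi. Joint encoding restores the Toffoli gate at a cost of $\Theta(2^r)$ physical qubits.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem 1 (Finite Division for Product Channels)}
\label{app:division}

\begin{proof}
\textbf{Part (a), Step 1: A compact group of channels.}
Let $S$ be the set of tuples $(\Phi_1,\dots,\Phi_n,g)$ in which $g\in G$ and $\bigotimes_l\Phi_l$ implements $g$. The support conditions are closed, so $S$ is a compact semigroup under coordinatewise composition. By hypothesis it projects onto $G$.

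Choose $e$ as in Proposition~\ref{prop:top}(a). Its last coordinate is an idempotent of $G$, so $e=(e_1,\dots,e_n,1)$ with each $e_l$ an idempotent channel. The elements $s$ and $ese$ have the same last coordinate. Hence the compact group $\mathcal G=eSe$ also projects onto $G$. Every element of $\mathcal G$ satisfies $\Phi_l=e_l\Phi_le_l$ for all $l$.

\textbf{Step 2: Removing the contraction.}
Fix $l$. The range of $e_l$ is its fixed space, so by Proposition~\ref{prop:top}(b) it has the form $0\oplus\bigoplus_a\End(W_{l,a})\otimes\kappa_a$. Put $W_l=\bigoplus_aW_{l,a}$, so that $\dim W_l\le\dim V_l$. Let $\mathcal A_l=\bigoplus_a\End(W_{l,a})\subseteq\End(W_l)$. Writing $Y_{aa}$ for the $a$th diagonal block of an operator $Y$, define
\[
\Lambda_l(Y)=0\oplus\bigoplus_aY_{aa}\otimes\kappa_a,
\qquad
\Gamma_l(Y)=\bigoplus_a\tr_{M_a}\bigl(e_l(Y)_{aa}\bigr).
\]
Both maps are channels. The range of $\Gamma_l$ is $\mathcal A_l$, we have $\Lambda_l\Gamma_l=e_l$, and $\Gamma_l\Lambda_l$ is the identity on $\mathcal A_l$.

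For $s=(\Phi_1,\dots,\Phi_n,g)\in\mathcal G$, let $\alpha_l(s)$ be the restriction of $\Gamma_l\Phi_l\Lambda_l$ to $\mathcal A_l$. The identities above give $\alpha_l(ss')=\alpha_l(s)\alpha_l(s')$ and $\alpha_l(e)=\mathrm{id}$. Let $\beta$ be the Hilbert--Schmidt adjoint of $\alpha_l(s)$ on $\mathcal A_l$. Then $\beta$ is invertible, and both $\beta$ and $\beta^{-1}$ are unital and completely positive. Applying the Kadison--Schwarz inequality to each gives
\[
Y^\dagger Y=\beta^{-1}\bigl(\beta(Y^\dagger Y)\bigr)\ge\beta^{-1}\bigl(\beta(Y)^\dagger\beta(Y)\bigr)\ge Y^\dagger Y .
\]
Thus $\beta(Y^\dagger Y)=\beta(Y)^\dagger\beta(Y)$, and by polarization $\beta$ is a $*$-automorphism of $\mathcal A_l$. Such an automorphism maps each simple summand onto one of the same dimension, so it is conjugation by a unitary of $W_l$. The same is then true of its adjoint $\alpha_l(s)$.

\textbf{Step 3: A minimal finite supplement.}
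Let $\mathcal H$ consist of the tuples $(u_1,\dots,u_n,g)\in\prod_l\mathrm U(W_l)\times G$ for which some $s\in\mathcal G$ has last coordinate $g$ and satisfies $\alpha_l(s)=\Ad u_l$ on $\mathcal A_l$ for all $l$. This is a subgroup, and it is closed because $\mathcal G$ is compact. It is therefore a compact Lie group, and by Step~2 it projects onto $G$.

The projection is constant on connected components. By Proposition~\ref{prop:top}(c), some finite subgroup of $\mathcal H$ projects onto $G$. Choose such a subgroup $F$ of least order. Let $\pi:F\to G$ be the projection, let $K=\ker\pi$, and let $u_l(f)$ be the $l$th coordinate of $f$. If a maximal subgroup $F'$ of $F$ did not contain $K$, then $F'K=F$ and $\pi(F')=G$, contrary to minimality. So $K$ lies in the Frattini subgroup of $F$ and is nilpotent.

Finally, take $f\in F$ and a corresponding $s=(\Phi_1,\dots,\Phi_n,\pi(f))\in\mathcal G$. Then
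\[
\Lambda_l\circ\Ad u_l(f)\circ\Gamma_l=\Lambda_l\,\alpha_l(s)\,\Gamma_l=e_l\Phi_le_l=\Phi_l ,
\]
so $\Psi_f$ implements $\pi(f)$.

\textbf{Part (b).}
If every $u_l(f)$ is scalar, then $\Psi_f=\Psi_1$ implements both $\pi(f)$ and the identity. Orthogonality and faithfulness give $\pi(f)=1$. Thus $\pi$ factors through the image of $F$ in $\prod_l\mathrm{PU}(W_l)$. When $\dim W_l\le2$, the group $\mathrm{PU}(W_l)$ is trivial or isomorphic to $\SO(3)$.
\end{proof}

\section{Proof of Theorem 2 (Head Count and Address Inequality)}
\label{app:heads}

\begin{proof}
\textbf{Part (a), Step 1: Counting factors in a quotient.}
For $N\trianglelefteq F$, put $J(N)=\{j:E_j\not\le N\}$. If $E_j\le NK$, then the image of $E_j$ in $F/N$ is both perfect and nilpotent, so $E_j\le N$. Hence for $j\in J(N)$ the image of $E_j$ in $F/NK$ is a nontrivial quotient of $A_8$, and so is isomorphic to $A_8$. These images are normal, commute pairwise, and have trivial centers, so they generate their direct product. This has two consequences:
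\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $15^{|J(N)|}$ divides $[F:N]$;
\item if $K\le N$, then $F/N$ has at least $|J(N)|$ distinct minimal normal subgroups.
\end{enumerate}
We next show, for a prime $p$, that
\begin{equation}
\label{eq:agl}
F/N\hookrightarrow\AGL_a(\FF_p)\quad\Longrightarrow\quad|J(N)|\le\tfrac32\log p^a .
\end{equation}
Choose $t\in\{3,5\}$ with $t\ne p$. Let $c$ be the order of $p$ modulo $t$, let $b=\lfloor a/c\rfloor$, and let $v_t$ be the $t$-adic valuation. Since $t$ is odd, $v_t(p^i-1)$ equals $v_t(p^c-1)+v_t(i/c)$ when $c\mid i$, and is zero otherwise. By (i),
\[
|J(N)|\le\sum_{i=1}^av_t(p^i-1)=b\,v_t(p^c-1)+v_t(b!)\le bc\log p+\frac b2\le\frac32\,a\log p .
\]

We now prove Part~(a) by induction on $D$, for all groups satisfying its hypotheses. Let $W$ be the representation. If $D=1$, every perfect subgroup acts trivially.

\textbf{Step 2: The imprimitive case.}
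Suppose that $W$ is induced from a proper subgroup. By transitivity of induction, it is induced from an irreducible representation $W'$ of a maximal subgroup $F'$ of index $m\ge2$. Let $N$ be the core of $F'$. Then $F/N$ is a primitive permutation group of degree $m$. Such a group has at most two minimal normal subgroups. If one of them is abelian, then $m=p^a$ and the group embeds in $\AGL_a(\FF_p)$~\cite[Chapter~4]{dm}.

If $K\le N$, then (ii) gives $|J(N)|\le2$. Otherwise $F/N$ has a nontrivial nilpotent normal subgroup, hence an abelian minimal normal subgroup, and Eq.~\eqref{eq:agl} applies. In both cases $|J(N)|\le2\log m$.

The remaining $E_j$ lie in $N\le F'$. They satisfy the hypotheses in $F'$ with $K\cap F'$ in place of $K$, because $E_j\cap(K\cap F')=E_j\cap K$. If such an $E_j$ acts trivially on $W'$, then by normality in $F$ it acts trivially on every translate of $W'$, and hence on $W$. By induction, the number of $E_j$ acting nontrivially on $W$ is at most
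\[
2\log m+4\log(D/m)\le4\log D .
\]

\textbf{Step 3: The primitive case.}
Suppose that $W$ is not induced from a proper subgroup, and use bars for images in $\mathrm{GL}(W)$. By Clifford's theorem~\cite[Chapter~6]{isaacs}, the restriction of $W$ to any normal subgroup is isotypic. In particular, every abelian normal subgroup of $\bar F$ consists of scalars. This applies to $Z=Z(\bar K)$.

The group $\bar K$ has nilpotency class at most two. Indeed, if its class were $c\ge3$, then the lower central term $\gamma_{c-1}(\bar K)$ would be abelian, since $2c-2\ge c+1$. It would be scalar, forcing $\gamma_c(\bar K)=1$. Thus $\bar K/Z$ is abelian.

For $x\in\bar K\setminus Z$ there is $y\in\bar K$ with $yxy^{-1}=\lambda x$ for a scalar $\lambda\ne1$, so $\tr x=0$. Representatives $x,x'$ of distinct cosets of $Z$ therefore satisfy $\tr(x^{-1}x')=0$. A set of coset representatives is thus linearly independent in $\End(W)$, and $|\bar K/Z|\le D^2$.

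Choose an $F$-invariant series of $\bar K/Z$ with elementary abelian factors $Y_1,\dots,Y_s$. Let $N_i$ be the kernel of the conjugation action of $F$ on $Y_i$. By Eq.~\eqref{eq:agl},
\begin{equation}
\label{eq:exceptional}
\Bigl|\bigcup_iJ(N_i)\Bigr|\le\frac32\sum_i\log|Y_i|\le3\log D .
\end{equation}
Let $J'$ be the set of remaining indices, and take $j\in J'$. The automorphisms of $\bar K/Z$ that preserve the series and act trivially on each factor form a solvable group. Since $E_j$ is perfect, it acts trivially on $\bar K/Z$. For $x\in\bar K$, the map $y\mapsto yxy^{-1}x^{-1}$ on $\bar E_j$ therefore takes scalar values. It is then a homomorphism to an abelian group, and so is trivial. Hence $\bar E_j$ centralizes $\bar K$.

For distinct $i,j\in J'$ we now have $[\bar E_i,\bar E_j]\le\bar K\cap\bar E_j\le Z$. The same homomorphism argument, with $x\in\bar E_i$, shows that $\bar E_i$ and $\bar E_j$ commute. Each nontrivial $\bar E_j$ is perfect and acts isotypically, so it spans a unital subalgebra of $\End(W)$ isomorphic to a full matrix algebra of size at least two. Commuting subalgebras of this kind generate their tensor product. If there are $k$ of them, then $4^k\le D^2$. So at most $\log D$ indices in $J'$ act nontrivially. Adding Eq.~\eqref{eq:exceptional} completes the induction.

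\textbf{Part (b), Step 1: An address to which $R$ rarely responds.}
Apply Theorem~\ref{thm:division}(a) to $G=A_8^J$, and put $K=\ker\pi$. Let $E_j$ be the last term of the derived series of the preimage of the $j$th factor. Then $E_j$ is perfect, is normal in $F$, and maps onto that factor. Also $[E_i,E_j]\le K$ for $i\ne j$, so Part~(a) applies.

Let $Q_{l,j}$ be the projector onto the orthogonal complement of the $E_j$-fixed vectors in $W_l$. Decompose $W_l$ orthogonally into irreducible representations of $F$. Because $E_j$ is normal, $Q_{l,j}$ is either zero or the identity on each summand. Part~(a) gives
\begin{equation}
\label{eq:list}
\sum_{j\in J}Q_{l,j}\le(4\log\dim V_l)\,I .
\end{equation}
Put $\varepsilon_j=\sum_{l\in R}\tr\bigl(Q_{l,j}\Gamma_l(\rho_j^l)\bigr)$. Since $\Gamma_l(\rho_j^l)\le\Gamma_l(\Omega_l)$ and $\Gamma_l$ preserves the trace, Eq.~\eqref{eq:list} bounds $\sum_j\varepsilon_j$ by $4\sum_{l\in R}(\tr\Omega_l)\log\dim V_l$. Hence some $j$ satisfies
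\begin{equation}
\label{eq:eps}
\varepsilon_j\le\frac4{|J|}\sum_{l\in R}(\tr\Omega_l)\log\dim V_l .
\end{equation}

\textbf{Step 2: Flipping a bit with little change on $R$.}
Choose $f\in E_j$ such that $\pi(f)$ sends $(j,000)$ to $(j,001)$. With the channels of Eq.~\eqref{eq:psi}, set $\sigma=\Psi_1(\rho_j)$ and $\tilde\sigma=\Psi_f(\rho_j)$. These states are supported on $L_{(j,000)}$ and $L_{(j,001)}$, respectively. On $\bigotimes_{l\in R}W_l$, define
\[
\eta=\Bigl(\bigotimes_{l\in R}\Gamma_l\Bigr)(\rho_j^R),\qquad
u=\bigotimes_{l\in R}u_l(f),\qquad
P=\bigotimes_{l\in R}(I-Q_{l,j}).
\]
Since $f\in E_j$, we have $uP=P$. The union bound for commuting projectors gives $\tr((I-P)\eta)\le\varepsilon_j$. Therefore, in the Hilbert--Schmidt norm,
\[
\|(u-I)\eta^{1/2}\|_2=\|(u-I)(I-P)\eta^{1/2}\|_2\le2\sqrt{\varepsilon_j}.
\]
Write $u\eta u^\dagger-\eta=(u-I)\eta u^\dagger+\eta(u-I)^\dagger$. By the Cauchy--Schwarz inequality each term has trace norm at most $2\sqrt{\varepsilon_j}$, so $\delta(\eta,u\eta u^\dagger)\le2\sqrt{\varepsilon_j}$.

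The marginals $\sigma^R$ and $\tilde\sigma^R$ are the images of $\eta$ and $u\eta u^\dagger$ under the channel $\bigotimes_{l\in R}\Lambda_l$. Channels do not increase trace distance, so $\delta(\sigma^R,\tilde\sigma^R)^2\le4\varepsilon_j$. Eq.~\eqref{eq:eps} now gives Eq.~\eqref{eq:address}.
\end{proof}

\section{Proof of Theorem 3 (Copy-Site Rigidity and the Affine Dichotomy)}
\label{app:main}

\begin{proof}
\textbf{Part (a), Step 1: The Toffoli gate.}
Suppose that the Toffoli gate is transversal with catalyst $B$, and let $R$ be the complement of $T$. For $r\ge1$, put $J=\bits^r$ and
\[
L_{(j,y)}=C_j\otimes C_y\otimes C_{11}\otimes B\quad(j\in J,\ y\in\bits^3),
\qquad V_l=H_l^{\otimes(r+5)}\otimes B_l .
\]
Taking two, one, or none of the controls from the last two blocks gives the NOT, CNOT and Toffoli gates on the first $r+3$ bits. By Proposition~\ref{prop:circuits}(a), every even permutation of $J\times\bits^3$ is transversal. This includes every element of $A_8^J$.

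Fix a state $\xi$ on $C_{000}\otimes C_{11}\otimes B$, and put $\rho_j=\tau_{j_1}\otimes\cdots\otimes\tau_{j_r}\otimes\xi$. For $l\in R$ we have $\delta_l:=\delta(\tau_0^l,\tau_1^l)<1$. Let
\[
\Theta_l=\tau_1^l+(\tau_0^l-\tau_1^l)_+ ,
\]
where the subscript denotes the positive part. This operator dominates both $\tau_0^l$ and $\tau_1^l$, and its trace is $1+\delta_l$. Hence $\Omega_l=\Theta_l^{\otimes r}\otimes\xi^l$ dominates every $\rho_j^l$ and has trace $(1+\delta_l)^r$.

Apply Theorem~\ref{thm:heads}(b), and trace out everything except block $r+3$ from $\sigma$ and $\tilde\sigma$. This leaves states $\omega_{0,r}$ on $C_0$ and $\omega_{1,r}$ on $C_1$ with
\begin{equation}
\delta(\omega_{0,r}^R,\omega_{1,r}^R)^2\le16\sum_{l\in R}\Bigl(\frac{1+\delta_l}2\Bigr)^{r}\bigl((r+5)\log\dim H_l+\log\dim B_l\bigr).
\end{equation}
The right side tends to zero as $r\to\infty$. By compactness, a subsequence of these pairs converges to states $\omega_0$ on $C_0$ and $\omega_1$ on $C_1$ with $\omega_0^R=\omega_1^R$. Since $C_0\perp C_1$, the set $R$ cannot contain every site. Thus $T\ne\varnothing$.

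\textbf{Step 2: An arbitrary non-affine gate.}
Consider the dual-rail encoding $C_0'=C_0\otimes C_1$ and $C_1'=C_1\otimes C_0$, with sites $H_l\otimes H_l$. The six-bit gate that exchanges $10\,10\,01$ with $10\,10\,10$ and fixes all other strings preserves Hamming weight. By Proposition~\ref{prop:circuits}(b) and Section~\ref{sec:encodings}, it is transversal for $(C_0,C_1)$. It acts as the Toffoli gate on dual-rail strings, so the Toffoli gate is transversal for $(C_0',C_1')$.

The two encodings have the same copy sites, because
\[
\tr\bigl((\tau_0^l\otimes\tau_1^l)(\tau_1^l\otimes\tau_0^l)\bigr)=\bigl(\tr(\tau_0^l\tau_1^l)\bigr)^2 .
\]
Apply Step~1 to $(C_0',C_1')$ and trace out the second block.

\textbf{Part (b).}
Let $\psi_b$ be a unit vector spanning $C_b$. For $l\in T$, let $\Pi$ be the projector at site $l$ onto the support of $\tau_0^l$. Then $\Pi\psi_0=\psi_0$ and $\Pi\psi_1=0$, so the unitary $2\Pi-I$ acts as logical $Z$. These identities also give $\tr_l|\psi_0\rangle\langle\psi_1|=0$. Erasing site $l$ therefore dephases the logical qubit, and no set containing $l$ is correctable.

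An operator $O$ supported on the complement of $T$ commutes with $\Pi$, so $\langle\psi_1|O|\psi_0\rangle=\langle\psi_0|O|\psi_1\rangle=0$. In Part~(a) we must have $\omega_b=|\psi_b\rangle\langle\psi_b|$, so $\langle\psi_0|O|\psi_0\rangle=\langle\psi_1|O|\psi_1\rangle$. These are the Knill--Laflamme conditions~\cite{kl} for erasure of the complement of $T$.

\textbf{Part (c).}
Let $C_b=D_b\otimes\mathcal M$. A single-site operator whose compression to the code is $I_{\mathcal L}\otimes O$ has expectation $\tr O/\dim\mathcal M$ in both $\tau_0$ and $\tau_1$. So $\tau_0^l=\tau_1^l$ for every $l$, and there is no copy site. Part~(a) excludes every non-affine gate.

Suppose that the qudit gate $(x,y,z)\mapsto(x,y,z+xy)$ were transversal. Its powers, with an ancilla fixed at $1$, add to a register any integer multiple of another register or of a product of two others. Take $x,y,z\in\bits\subseteq\ZZ_m$ and ancillas $t=w=0$, and perform in order
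\begin{gather*}
t\gets t+xy,\qquad w\gets w+z+t-2zt,\qquad z\gets z-w-t+2wt,\\
z\gets z+w,\qquad w\gets w-z,\qquad t\gets t-xy .
\end{gather*}
After the first three steps, $w$ holds the original $z\oplus xy$ and $z=0$. The last three move this value into $z$ and clear both ancillas. The binary Toffoli gate would thus be transversal on the logical levels $0$ and $1$, which has just been excluded.

\textbf{Part (d).}
Necessity is Part~(c). Conversely, every affine gate is a product of NOT and CNOT gates, and both are transversal on the Steane code~\cite{steane}.
\end{proof}

\section{Proof of Theorem 4 (Optimal Overhead of Joint Encodings)}
\label{app:overhead}

\begin{proof}
\textbf{Part (a).}
Restrict to the labels whose last two bits are $11$. The NOT, CNOT and Toffoli gates on the first $r-2\ge4$ bits are transversal for this subfamily. By Proposition~\ref{prop:circuits}(a), so is every element of $A_8^J$ with $J=\bits^{r-5}$.

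Apply Theorem~\ref{thm:heads}(b) to the states $\rho_{j\,000\,11}$. Take $R$ to be the set of all sites and $\Omega_l$ to be the common marginal at site $l$, so that $\tr\Omega_l=1$. The resulting states $\sigma$ and $\tilde\sigma$ are orthogonal. Hence
\[
1\le\frac{16}{2^{\,r-5}}\sum_l\log\dim V_l=2^{\,9-r}\log\dim V .
\]
For an error-detecting code with logical basis $|x\rangle$, take $L_x=|x\rangle\otimes\mathcal M$. The maximally mixed states on these subspaces have equal single-site marginals, as in the proof of Theorem~\ref{thm:main}(c).

\textbf{Part (b).}
The states $\psi_0=(|0000\rangle+|1111\rangle)/\sqrt2$ and $\psi_1=(|0011\rangle+|1100\rangle)/\sqrt2$ span a four-qubit error-detecting code. Take $2^r$ blocks of it, indexed by $\bits^r$, and let site $l$ consist of the $l$th qubit of every block. Encode $|x\rangle$ by placing block $x$ in the state $\psi_1$ and every other block in the state $\psi_0$.

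The span of these states is a subspace of an error-detecting subspace code, so it is error-detecting. It uses $2^{\,r+2}$ qubits. A permutation of $\bits^r$ is implemented by applying that permutation to the $2^r$ qubits within each site, which is a product unitary.
\end{proof}

\end{document}
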